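# THE LIMITS OF ADJUSTING THE CENTERING PARAMETER, AND A DICHOTOMY FOR SEARCH DIRECTIONS, IN WIDE-NEIGHBORHOOD PRIMAL-DUAL ALGORITHMS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible primal-dual Newton algorithms for linear programs with $n$ variables that use a common primal and dual step length and stay in a fixed wide neighborhood. From the worst starting point in the neighborhood, the best possible sequence of centering parameters and step lengths needs $\Theta(n)$ iterations to halve the duality gap. The lower bound also holds from an exactly central point, if the first step is the longest one and the centering parameters lie in $[0,1]$, the first being less than 1. We then let the Newton right-hand side range over a fixed finite-dimensional space of locally Lipschitz, piecewise monotone functions of the normalized complementarity products, containing the classical ones. The bound $O(\sqrt n\log(1/\varepsilon))$ is attainable if and only if some nonzero function in the space vanishes on the whole range of products allowed at the start. Otherwise halving the gap takes $\Theta(n)$ iterations in the worst case.

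*Mathematics subject classification:* 90C05, 90C51.

*Key words:* Linear programming, Primal-dual interior point methods, Wide neighborhood, Centering parameter, Lower bounds.

## 1. Introduction

Consider a linear program and its dual,

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$,

with $x,s\in R^n$. Let $F_{++}$ be the set of feasible pairs $w=(x,s)>0$. We write $X=diag(x)$, $S=diag(s)$, $\mu=x^Ts/n$ and $u=Xs/\mu$. For $\beta\in(0,1)$ the wide neighborhood is
$$N(\beta):=N_\infty^-(1-\beta)=\{w\in F_{++}:\ u\ge\beta e\}.$$
A Newton step with right-hand side $r$ leads from $w$ to $w^+=w+\Delta w$, where
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=r. \tag{1.1}$$
The step length is included in $r$. The classical step, with centering parameter $\gamma$ and step length $\theta$, has
$$r=\theta(\gamma\mu e-Xs)=\sigma(\mu e-Xs)-tXs,\qquad \sigma=\theta\gamma,\quad t=\theta(1-\gamma). \tag{1.2}$$
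The following is known about reducing the gap by a factor $\varepsilon$.

(1) Close to the central path, $\gamma=1-\Theta(1/\sqrt n)$ gives $O(\sqrt n\log(1/\varepsilon))$ iterations ([11]).

(2) In $N(\beta)$, a constant $\gamma$ and the longest step give $O(n\log(1/\varepsilon))$ iterations ([8, 10]).

(3) Ai [1] chooses $\gamma$ at each iteration by solving a linear program in $(\sigma,t)$. This saves iterations in practice, but the bound given in [1] is still that of (2). Other plane searches appear in [7, 15].

(4) Ai and Zhang [2] split $\gamma\mu e-Xs$ into its positive and negative parts and search the plane of the two resulting directions. They obtain $O(\sqrt n\log(1/\varepsilon))$ iterations in a wide neighborhood.

Could a better rule for $\gamma$ have achieved (4)? If not, which directions must be added to the search? We answer both questions.

Let $\mathcal V$ be a linear space of functions on $[\beta,\infty)$. A *$\mathcal V$-step* is a step (1.1) with $r_i=\mu f(u_i)$ for some $f\in\mathcal V$. The function $f$ may change at every iteration, and may be chosen with full knowledge of the problem and of all later iterations. The steps (1.2) with arbitrary real $\sigma,t$ are the $\mathcal V_0$-steps, where $\mathcal V_0={\rm span}\{1,u\}$. Our results are as follows, for fixed $\beta$ and iterates in $N(\beta)$.

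(A) Let $n^{-1/4}\le\omega\le1-\beta$. From starting points with $\|u-e\|_\infty\le\omega$, the best sequence of classical steps needs $\Theta(\omega^2n)$ iterations in the worst case to halve the gap. From arbitrary points of $N(\beta)$ it needs $\Theta(n)$ (Theorems 3.1 and 4.1).

(B) From an exactly central point, one longest step with $\gamma\in[0,1)$ can lead to a point from which every sequence of classical steps with $\gamma\in[0,1]$ and $\theta\ge0$ needs $\Omega(n)$ iterations to halve the initial gap (Theorem 3.3).

(C) Let $\beta\le\beta_0<1$ and allow all starting points in $N(\beta_0)$. Let $\mathcal V\supseteq\mathcal V_0$ be a fixed finite-dimensional space of locally Lipschitz, piecewise monotone functions. If some nonzero $g\in\mathcal V$ vanishes on $[\beta_0,\infty)$, then $O(\sqrt n\log(1/\varepsilon))$ $\mathcal V$-steps suffice. Otherwise halving the gap takes $\Theta(n)$ $\mathcal V$-steps in the worst case (Theorem 4.3).

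So no exponent strictly between $1/2$ and $1$ occurs in (C). In particular, no fixed finite collection of analytic right-hand sides improves on the order $n$.

The closest earlier lower bound we know is that of Todd and Ye [14], who showed that long-step primal-dual algorithms may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [5] come within logarithmic factors of $\sqrt n$ for methods that follow the central path closely. The exponential bound of [3] concerns a doubly exponential range of $\mu$. We borrow the replication of variables from [5], and the use of a discretized convex curve from Powell [13]. Our two upper bounds adapt ideas of Kojima, Mizuno and Yoshise [9] and of Ai and Zhang [2]. To our knowledge, the lower bounds and the classification are new.

The lower bounds rest on a block of $O(\sqrt n)$ variables. A step of size $\rho$ removes about $n\rho^2$ from the sum of a bounded number of its products, and puts back only $O(\rho)$. Section 2 constructs this block. Section 3 proves the lower bounds, and section 4 gives the algorithms and the dichotomy.

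Throughout, $C$ is a positive constant independent of $n$, whose value may change from line to line. We write $\hat x=X^{-1}\Delta x$ and $\hat s=S^{-1}\Delta s$, and use the following standard facts (see [16]).

**Conclusion A.** *Let $w\in F_{++}$. Then (1.1) determines $\Delta w$ uniquely, and $\Delta x^T\Delta s=0$. With $E=\sum_ir_i^2/(x_is_i)$,*
$$x_i^+s_i^+=x_is_i+r_i+\Delta x_i\Delta s_i,\qquad \Delta x_i\Delta s_i\le\frac{r_i^2}{4x_is_i}, \tag{1.3}$$
$$\sum_ix_is_i(\hat x_i^2+\hat s_i^2)=E,\qquad \sum_i|\Delta x_i\Delta s_i|\le E/2. \tag{1.4}$$
*Moreover, $F_{++}$ contains exactly one pair with $Xs=e$.*

## 2. A Block That Resists Newton Steps

Let $M\ge3$ and $P\ge2$ be integers. The *block* has variables $\lambda_j\ge0$ for $-M\le j\le M$, and $z_\nu\ge0$ for the residues $\nu$ modulo $P$. It is the problem
$$\min\sum_jj^2\lambda_j\quad\text{s.t.}\quad\sum_j\lambda_j=1,\qquad z_\nu-\sum_{j\equiv\nu}\lambda_j=1\ \ \text{for all }\nu. \tag{2.1}$$
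Put $\xi=\sum_jj\lambda_j$.

Suppose we have another linear program, an interior pair $(x^0,s^0)$ of it, and a set $I$ of its variables. To *attach* the block to $I$, we add the variables, costs and constraints of (2.1), together with the constraint
$$\xi-\frac1M\sum_{i\in I}(x_i-x_i^0)=0. \tag{2.2}$$
Let $p$ be the multiplier of (2.2). The dual slack of each $x_i$, $i\in I$, gains the term $p/M$. If $q$ and $-\zeta_\nu$ are the multipliers of (2.1), then the dual slack of $z_\nu$ is $\zeta_\nu$, and that of $\lambda_j$ is
$$d_j=j^2-pj-q-\zeta_\nu,\qquad \nu\equiv j.$$
For the block alone we set $p=0$.

**Lemma 2.1.** *Let $B\ge1$. Consider an interior pair at which $|p|\le M$ and all products $\lambda_jd_j$ and $z_\nu\zeta_\nu$ lie in $[1/B,B]$. Let $j_0$ be an integer nearest to $p/2$.*

*(i) For all $j$, $\ C^{-1}(1+(j-j_0)^2)\le d_j\le C(1+(j-j_0)^2)$.*

*(ii) There is an integer $P(B)$ such that, if $P=P(B)$, every solution of (1.1) with $|r_i|\le R$ on the block satisfies*
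$$\sum_\nu\Delta z_\nu\Delta\zeta_\nu\le-C^{-1}\left((\Delta\xi)^2+(\Delta p)^2\right)+CR^2\log^2M.$$
*The constants depend only on $B$.*

*Proof.* Write $l=j-j_0$. Note that $|j_0|\le M-1$. Since $1\le z_\nu\le2$, we have $1/(2B)\le\zeta_\nu\le B$. Since $\lambda_j\le1$, we have $d_j\ge1/B$. From $|2j_0-p|\le1$ we get
$$|d_j-d_{j_0}-l^2|\le|l|+B. \tag{2.3}$$
Hence $d_j\ge\max\{1/B,\ l^2-|l|-B\}$, which gives the lower bound in (i). If $d_{j_0}>B$, then
$$1=\sum_j\lambda_j\le\sum_{l=-\infty}^\infty\frac B{d_{j_0}-B+l^2-|l|}.$$
The right side tends to 0 as $d_{j_0}\to\infty$. So $d_{j_0}\le C$, and (2.3) gives the upper bound.

For (ii), put $h_j=\lambda_j/d_j$. By (i), $h_j$ lies between two constant multiples of $(1+l^2)^{-2}$. With $q'=\Delta q+j_0\Delta p$, the Newton equations of the block are
$$\Delta\lambda_j=\frac{r_j}{d_j}+h_j(q'+l\Delta p+\Delta\zeta_\nu)\quad(j\equiv\nu),\qquad \Delta z_\nu=\frac{r_\nu-z_\nu\Delta\zeta_\nu}{\zeta_\nu}. \tag{2.4}$$
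Let $Y=R+\max_\nu|\Delta\zeta_\nu|$, so that $|\Delta z_\nu|\le4BY$. Define
$$H_\nu=\sum_{j\equiv\nu}h_j,\qquad G_\nu=\sum_{j\equiv\nu}l\,h_j.$$
Summing (2.4) over $j\equiv\nu$ and using $\sum_{j\equiv\nu}\Delta\lambda_j=\Delta z_\nu$, we obtain
$$|H_\nu q'+G_\nu\Delta p|\le CY. \tag{2.5}$$
Take $\nu\equiv j_0+\iota$ with $\iota\in\{0,1\}$. Then $H_\nu\ge h_{j_0+\iota}\ge C^{-1}$, and
$$|G_\nu-\iota H_\nu|\le C\sum_{k\ne0}\frac{|k|P}{(|k|P/2)^4}\le CP^{-3}.$$
No constant so far depends on $P$. We can therefore fix $P=P(B)$ so that $|G_\nu/H_\nu-\iota|\le1/4$ for both values of $\iota$. Divide (2.5) by $H_\nu$ and compare the two cases. This yields $|\Delta p|+|q'|\le CY$.

Since $\sum_j\Delta\lambda_j=0$, we have $\Delta\xi=\sum_jl\,\Delta\lambda_j$. By (2.4),
$$|\Delta\xi|\le C\sum_j|l|\left(\frac R{1+l^2}+\frac{(1+|l|)Y}{(1+l^2)^2}\right)\le CR\log M+CY.$$
Thus
$$(\Delta\xi)^2+(\Delta p)^2\le C\max_\nu(\Delta\zeta_\nu)^2+CR^2\log^2M. \tag{2.6}$$
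Finally, (2.4) and $z_\nu\ge1$ give
$$\Delta z_\nu\Delta\zeta_\nu\le\frac{r_\nu^2-(\Delta\zeta_\nu)^2}{2\zeta_\nu}\le BR^2-\frac{(\Delta\zeta_\nu)^2}{2B}.$$
Summing over $\nu$ and using (2.6) proves (ii). ∎

**Lemma 2.2.** *The block alone has an interior pair with all products equal to 1, and $\xi=0$ at this pair. The affine scaling direction there ($r=-e$) satisfies $\Delta\xi=0$ and $|\Delta x_i\Delta s_i|\le C$ for every variable, where $C$ depends only on $P$.*

*Proof.* Equal $\lambda_j$, $\zeta_\nu=1$ and a very negative $q$ give an interior pair. By Conclusion A, the required pair and its direction exist and are unique. They are therefore invariant under the symmetry $j\to-j$, $\nu\to-\nu$, and so $\xi=\Delta\xi=0$.

Let $x^*$ be the feasible point of (2.1) with $\lambda_0=1$. We have $\hat x+\hat s=-e$, $\hat x^T\hat s=0$ and $(X^{-1}x^*-e)^T\hat s=(x^*-x)^T\Delta s=0$. Hence
$$\|\hat s\|^2=-e^T\hat s=-(X^{-1}x^*)^T\hat s,$$
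so that $\|\hat s\|^2\le\|X^{-1}x^*\|^2\le\lambda_0^{-2}+4P$. By Lemma 2.1(i), $\lambda_0^{-1}=d_0\le C$. Since $\Delta x_i\Delta s_i=-\hat s_i(1+\hat s_i)$, the claim follows. ∎

When we attach a block, we always extend $(x^0,s^0)$ by the pair of Lemma 2.2 and by $p=0$. The result is an interior pair of the enlarged problem.

Now fix $\beta\in(0,1)$, $B\ge1$ and $\Gamma\ge1$. Consider a problem with $n$ variables that contains at most $\Gamma$ attached blocks, each with $M=\lceil\sqrt n\,\rceil$ and $P=P(B)$. The other variables form the *bulk*. We assume that the bulk is divided into *groups* of at least $n/\Gamma$ variables, and that the variables of a group have equal columns and equal costs.

A vector is *uniform* if it is constant on every group. By uniqueness in (1.1), $w^+$ is uniform whenever $w$ and $r$ are. In particular, $\mathcal V$-steps preserve uniformity.

Let $w^0\in N(\beta)$ be uniform, and let $\delta$ be a number such that
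$$X^0s^0\le(B/2)e,\qquad \beta\mu_0\ge2/B,\qquad \Gamma^{-1}n^{-1/4}\le\delta\le1/4. \tag{2.7}$$
A uniform pair $w\in N(\beta)$ is called *near* $w^0$ if $Xs\le Be$ and the ratios $\mu/\mu_0$, $x_i/x_i^0$ and $s_i/s_i^0$, for $i$ in the bulk, lie in $[1-\delta,1+\delta]$. All products of a near pair lie in $[1/B,B]$. For a right-hand side $r$ we put
$$R=\|r\|_\infty,\qquad \rho=\max\{|r_i|:\ i\text{ in the bulk}\}.$$

**Lemma 2.3.** *There is $C=C(\beta,B,\Gamma)$ such that the following holds for $n\ge C$. Let $w^0,\dots,w^K\in N(\beta)$ be generated by (1.1) with uniform right-hand sides. Suppose that every step taken from a pair near $w^0$ satisfies*

*(H1) $R\le\Gamma\rho/\delta$;*

*(H2) some block has $|p|\le M$ and $|\Delta\xi|+|\Delta p|\ge\sqrt n\,\rho/\Gamma$.*

*If $\mu_K<(1-\delta)\mu_0$, then $K\ge\delta^2n/C$.*

*Proof.* Consider a step from a near pair. Let $Z$ be the sum of the products $z_\nu\zeta_\nu$ over all blocks, so that $0<Z\le C$. Apply Lemma 2.1 to the block in (H2), and (1.3) to the others:
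$$Z^+\le Z+CR-n\rho^2/C+CR^2\log^2n.$$
By (H1) and (2.7), $R\le\Gamma^2n^{1/4}\rho$. For large $n$ the last term is thus absorbed by the negative one, and
$$Z^+\le Z+C\rho/\delta-n\rho^2/C. \tag{2.8}$$
Since $Z^+>0$, it follows that $\rho\le C/\sqrt n$ and $R\le Cn^{-1/4}$.

At most $C\sqrt n$ variables lie outside the bulk, so
$$E\le B(n\rho^2+C\sqrt nR^2)\le Cn\rho^2.$$
The term of a bulk variable occurs at least $n/\Gamma$ times in the first sum of (1.4). Together with (1.3), this gives
$$|\hat x_i|+|\hat s_i|\le C\rho\quad(i\text{ in the bulk}),$$
$$|\mu^+-\mu|\le\rho+CR/\sqrt n\le C\rho,$$
$$x_i^+s_i^+\le x_is_i+R+BR^2/4\le x_is_i+C\rho/\delta\quad(\text{all }i).$$

The pair $w^K$ is not near $w^0$. Let $K'\le K$ be the first index with this property, let $\rho_k$ belong to the step from $w^k$, and put $T=\sum_{k<K'}\rho_k$. By the three estimates above, the ratios in the definition of nearness differ from 1 by at most $CT$ at $w^{K'}$, and all products are at most $B/2+CT/\delta$. As $w^{K'}$ is not near $w^0$, we must have $T\ge\delta/C$.

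Summing (2.8) over $k<K'$ gives
$$n\sum_{k<K'}\rho_k^2\le C+CT/\delta\le CT/\delta.$$
By the Cauchy-Schwarz inequality, $T^2\le K'\cdot CT/(\delta n)$. Therefore $K'\ge\delta nT/C\ge\delta^2n/C$. ∎

## 3. Lower Bounds

The first two theorems use the same family of problems. Let $v_1,\dots,v_l>\beta$ and $\alpha_1,\dots,\alpha_l>0$ satisfy $\sum\alpha_j=\sum\alpha_jv_j=1$. Set
$$B=\max\{4/\beta,\ 2\max_jv_j\},\qquad P=P(B),\qquad M=\lceil\sqrt n\,\rceil,\qquad n'=n-l(2M+1+P).$$
Begin with the problem $\min\{e^Tx:\ x\ge0\}$ in $n'$ variables. Divide them into groups $I_1,\dots,I_l$ whose sizes are within 1 of $\alpha_jn'$. Take $s^0=e$, and $x_i^0=v_j$ for $i\in I_j$. Then attach one block to each group.

The resulting problem has $n$ variables and $l(P+2)$ equality constraints. Its starting pair has products $v_j$ on $I_j$ and 1 on the blocks, so $\mu_0=1+O(1/n)$. For large $n$, the pair lies in $N(\beta)$ and satisfies the first two conditions of (2.7).

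Let $\delta$ satisfy (2.7), and let $w$ be near $w^0$. Denote by $p_j$ and $\xi_j$ the quantities of the block attached to $I_j$. For $i\in I_j$ we have $s_i=1+p_j/M$, and hence $|p_j|\le M$. By (2.2), a uniform right-hand side satisfies
$$|r_i|=\left|s_i\frac{M\Delta\xi_j}{|I_j|}+x_i\frac{\Delta p_j}M\right|\le\frac C{\sqrt n}\left(|\Delta\xi_j|+|\Delta p_j|\right).$$
So (H2) holds when $\Gamma$ is a large enough constant. Also, for large $n$, all $u_i$ lie in $[\beta,2B]$, and their common value $v_j'$ on $I_j$ satisfies
$$v_j'\ge\beta,\qquad |v_j'/v_j-1|\le6\delta. \tag{3.1}$$
Consequently (H1) holds for all $\mathcal V$-steps, provided that
$$\max_{[\beta,2B]}|f|\le\frac\Gamma\delta\max_j|f(v_j')|\quad\text{for all }f\in\mathcal V\text{ and all }v'\text{ satisfying (3.1).} \tag{3.2}$$

**Theorem 3.1.** *For each $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$ and $n^{-1/4}\le\omega\le1-\beta$. There is a linear program with $n$ variables and at most $C$ equality constraints, and a starting pair with $\|u^0-e\|_\infty\le\omega$, such that every sequence of steps (1.2), with arbitrary real parameters and all iterates in $N(\beta)$, needs at least $\omega^2n/C$ steps to reach $\mu\le\mu_0/2$.*

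*Proof.* Take $l=2$, $v_1=1-\omega/2$, $v_2=1+\omega/2$, $\alpha_1=\alpha_2=1/2$ and $\delta=\omega/36$. Then $B=4/\beta$, and the constants of the construction depend only on $\beta$. For large $n$ we have $\|u^0-e\|_\infty\le\omega$.

By (3.1), $|v_j'-v_j|\le\omega/4$, so $v_2'-v_1'\ge\omega/2$. An affine function $f$ therefore has slope at most $(4/\omega)\max_j|f(v_j')|$ in absolute value. This gives (3.2) with $\Gamma$ depending only on $\beta$, and Lemma 2.3 applies. ∎

**Theorem 3.2.** *Let $0<\beta\le\beta_0<1$. Let $\mathcal V$ be a finite-dimensional space of continuous functions on $[\beta,\infty)$, no nonzero member of which vanishes identically on $[\beta_0,\infty)$. There is $C=C(\mathcal V,\beta,\beta_0)$ with the following property. For $n\ge C$ there is a linear program with $n$ variables and at most $C$ equality constraints, and a starting pair in $N(\beta_0)$, such that every sequence of $\mathcal V$-steps with all iterates in $N(\beta)$ needs at least $n/C$ steps to reach $\mu\le\mu_0/2$.*

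*Proof.* By continuity, no nonzero member of $\mathcal V$ vanishes on $(\beta_0,\infty)$. Since the dimension is finite, there are $v_1,\dots,v_l>\beta_0$ such that $\max_j|f(v_j)|$ is a norm on $\mathcal V$. Adding two points if necessary, we may assume that $\min v_j<1<\max v_j$. Then there are positive $\alpha_j$ with $\sum\alpha_j=\sum\alpha_jv_j=1$. For large $n$, the starting pair of the construction lies in $N(\beta_0)$.

The unit sphere of this norm is bounded and equicontinuous on every compact interval. So there is a constant $\delta\in(0,1/4]$ such that $\max_j|f(v_j')|\ge1/2$ for all $f$ on the sphere and all $v'$ satisfying (3.1). Hence (3.2) holds with a constant $\Gamma$, and Lemma 2.3 applies. ∎

One may try to avoid these examples by starting on the central path. The next theorem shows that this does not help a method whose first step is the longest one. By the *longest step* we mean, as in [1], the largest $\theta$ for which the whole segment from $w$ to $w^+$ lies in $N(\beta)$.

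**Theorem 3.3.** *For each $\beta\in(0,1)$ there is a constant $C$ with the following property. For $n\ge C$ there is a linear program with $n$ variables and at most $C$ equality constraints, and a pair $w^0$ with $X^0s^0=e$, for which the following holds. Let $w^1$ result from the longest step with any $\gamma_0\in[0,1)$. Let $w^2,\dots,w^K\in N(\beta)$ result from steps (1.2) with any $\gamma_k\in[0,1]$ and $\theta_k\ge0$. If $\mu_K\le\mu_0/2$, then $K\ge n/C$.*

*Proof.* (1) *The problem.* Let $B=4/\beta$, $P=P(B)$ and $M=\lceil\sqrt n\,\rceil$. Choose an integer $\ell\ge4$ such that $\ell(\ell+1)$ is at least the constant of Lemma 2.2. The bulk has $n-(2M+1+P)$ variables in three groups, with
$$|I_3|=\left\lfloor\frac n{10\ell(\ell+1)}\right\rfloor,\qquad |I_1|=4\ell(\ell+1)|I_3|,$$
and $I_2$ contains the rest. For large $n$, each group has at least $n/C$ variables.

Define uniform vectors $a$ and $a'$ on the bulk by their values on the three groups:
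$$a=(-\tfrac12,\ 0,\ \ell),\qquad a'=(-\tfrac12,\ -1,\ -1-\ell).$$
Then $a+a'=-e$, and $a^Ta'=0$ by the choice of the group sizes. Begin with the problem
$$\min\{e^Tx:\ a'^Tx=a'^Te,\ x\ge0\}$$
and the pair $x^0=s^0=e$. Attach one block to $I_2$. All products of $w^0$ equal 1.

(2) *The first step.* The affine scaling direction $\Delta w^a$ at $w^0$ equals $(a,a')$ on the bulk and the direction of Lemma 2.2 on the block, with $\Delta p=0$. Indeed, this vector satisfies (1.1); the constraint (2.2) is preserved because $\Delta\xi=0$ and $a$ vanishes on $I_2$.

At a central point, the direction for $\gamma_0$ is $(1-\gamma_0)\Delta w^a$. At $w^0+\tau\Delta w^a$ we have $\mu=1-\tau$, and the products are $1-\tau+\tau^2\Delta x_i^a\Delta s_i^a$. The least value of $\Delta x_i^a\Delta s_i^a$ is $-\ell(\ell+1)$. So $w^1=w^0+\tau\Delta w^a$, where $\tau\in(0,1)$ solves
$$\ell(\ell+1)\tau^2=(1-\beta)(1-\tau).$$
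This $\tau$ depends only on $\beta$, and $\tau\le1/\ell\le1/4$. Thus $\mu_1\ge3/4$, and all products of $w^1$ are at most 1 by (1.3). We apply Lemma 2.3 with $w^1$ in the role of $w^0$, and with a constant $\delta\le1/4$ chosen below.

(3) *The later steps.* We now identify uniform vectors on the bulk with vectors in $R^3$. If $\pi$ is the multiplier of the first constraint, then $s=e-\pi a'+(p/M)e_2$ on the bulk. Hence $p/M=s_2-2s_1+1$. At $w^1$ this vanishes and $s_1,s_2\le1$, so $|p|\le3\delta M\le M$ at every pair near $w^1$.

Consider a step from such a pair, and put $\eta=(|\Delta\xi|+|\Delta p|)/\sqrt n$. By (2.2), $|\Delta x_2|\le C\eta$. The vector $\Delta x-(\Delta x_3/\ell)a$ has third entry 0 and second entry $\Delta x_2$, and it lies in the null space of the first constraint. Its first entry is therefore also $O(\eta)$. Further, $\Delta s=-\Delta\pi\,a'+O(\eta)$. On the bulk we obtain
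$$r=(\Delta x_3/\ell)\,Sa-\Delta\pi\,Xa'+O(\eta).$$
The linear form $D(r)=\det(r,Sa,Xa')$ on $R^3$ thus satisfies
$$|D(r)|\le C\min\{\eta,\rho\}. \tag{3.3}$$

We evaluate $D$ at $w^1$. Let $a''=(\frac14,0,-\ell(\ell+1))$ be the componentwise product of $a$ and $a'$. Then
$$Sa=a+\tau a'',\qquad Xa'=a'+\tau a'',\qquad Xs=(1-\tau)e+\tau^2a''.$$
It follows that $D(a'')=\det(a'',a,a')=-D_0$, where $D_0=\ell(2\ell+1)/4$. Since $Sa+Xa'=-e+2\tau a''$, we also have $D(e)=-2\tau D_0$. Therefore
$$D(\mu e-Xs)=\tau^2D_0>0,\qquad D(-Xs)=\tau(2-\tau)D_0>0.$$
Both quantities are continuous functions of $\mu$ and the six bulk values, and these functions do not involve $n$. Choose $\delta$, depending only on $\beta$, so that both are at least $1/C$ at all pairs near $w^1$.

In (1.2) we have $\sigma,t\ge0$. Hence $D(r)\ge(\sigma+t)/C$, while $R\le B(\sigma+t)$. By (3.3), $\rho\le R\le C\min\{\eta,\rho\}$, which gives (H1) and (H2). Finally, $\mu_K\le1/2<(1-\delta)\mu_1$, so Lemma 2.3 shows that $K\ge n/C$. ∎

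If step lengths are also required to satisfy $\theta\le1$, the first step is unchanged whenever $\gamma_0\le3/4$, so the conclusion persists for such $\gamma_0$.

## 4. Algorithms and the Dichotomy

The first algorithm uses the centering parameter of the potential reduction method of [9], with a step length that keeps the iterates in $N(\beta)$. Let $\Psi(w)=-\sum_i\log u_i\ge0$.

**Algorithm 1.**

Step 0: Input $\varepsilon\in(0,1)$ and $w^0\in N(\beta)$. Set $\kappa=(1-\beta)/4$ and $w=w^0$.

Step 1: If $\mu\le\varepsilon\mu_0$, stop.

Step 2: Compute $H=\sum_i(1-u_i)^2/u_i$, $\sigma=\kappa/(H+2)$ and $t=\sigma/\sqrt n$.

Step 3: Take the step (1.2), for which $\gamma=n/(n+\sqrt n)$, and return to Step 1.

**Theorem 4.1.** *Algorithm 1 stays in $N(\beta)$ and stops after at most*
$$\left\lceil\frac4{3\kappa}\left(\Psi(w^0)+2\sqrt n\log\frac1\varepsilon\right)\right\rceil$$
*iterations. Here $\Psi(w^0)\le n\log(1/\beta)$, and $\Psi(w^0)\le\omega^2n/\beta$ if $\|u^0-e\|_\infty\le\omega$.*

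*Proof.* In analyzing one step we may scale so that $\mu=1$. Since $\sum u_i=n$, we have $H=\sum(1/u_i-1)$, $\mu^+=1-t$ and
$$E=\sigma^2H+t^2n=\sigma^2(H+1)\le\kappa\sigma.$$
Also $1/u_i\le H+2$. So (1.4) gives $\|\hat x\|^2+\|\hat s\|^2\le(H+2)E\le\kappa^2$, and $w^+>0$. By (1.3) and (1.4),
$$x_i^+s_i^+\ge(1-\sigma-t)\beta+\sigma-\kappa\sigma/2\ge\beta(1-t).$$
Thus $w^+\in N(\beta)$.

Let $\Phi=\Psi+2\sqrt n\log\mu$. We use $\sum(\hat x_i+\hat s_i)=\sigma H-nt$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, to get
$$\Phi^+-\Phi\le-(n+2\sqrt n)t-(\sigma H-nt)+\kappa^2=-\kappa+\kappa^2\le-3\kappa/4.$$
As $\Psi\ge0$, the iteration bound follows. The estimates of $\Psi(w^0)$ follow from $u_i\ge\beta$ and $\Psi\le H$. ∎

Theorems 3.1 and 4.1 prove (A). In the worst case, no adaptive rule halves the gap faster than Algorithm 1 by more than a constant factor. On the problem of Theorem 3.3, Algorithm 1 needs only $O(\sqrt n)$ iterations from $w^0$.

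For the second algorithm, let $0<\beta_1<\beta_0<1$. Let $g$ be nonincreasing and 1-Lipschitz on $[\beta_1,\infty)$, with $g(\beta_1)>0$ and $g=0$ on $[\beta_0,\infty)$. Note that $0\le g\le1$. The function $(\beta_0-u)^+$, which underlies [2], is one example.

**Algorithm 2.**

Step 0: Input $\varepsilon\in(0,1)$ and $w^0\in N(\beta_0)$. Set $\kappa=\beta_1(1-\beta_0)g(\beta_1)/4$ and $w=w^0$.

Step 1: If $\mu\le\varepsilon\mu_0$, stop.

Step 2: Compute $\bar g=\frac1n\sum_ig(u_i)$, $Q=\sum_ig(u_i)^2$, $h=\kappa/(Q+1)$ and $t=h/\sqrt n$.

Step 3: Take the step with $r_i=\mu f(u_i)$, where $f(u)=(1-t)h\,(g(u)-\bar gu)-tu$, and return to Step 1.

**Theorem 4.2.** *Algorithm 2 stays in $N(\beta_1)$ and stops after at most $\lceil(2/\kappa)\sqrt n\log(1/\varepsilon)\rceil$ iterations.*

*Proof.* Let $w\in N(\beta_1)$, scaled so that $\mu=1$. Put $g_i=g(u_i)$ and $\tilde g_i=g_i-\bar gu_i$. Then $\sum\tilde g_i=0$, so $\mu^+=1-t$. Moreover,
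$$\sum_i\frac{\tilde g_i^2}{u_i}=\sum_i\frac{g_i^2}{u_i}-n\bar g^2\le\frac Q{\beta_1},\qquad E\le\frac{h^2Q}{\beta_1}+t^2n\le\frac{h\kappa}{\beta_1}.$$
By (1.4), $|\hat x_i|$ and $|\hat s_i|$ are at most $\kappa/\beta_1\le1/4$, so $w^+>0$. By (1.3), (1.4) and $t\le1/2$,
$$u_i^+=u_i+h\tilde g_i+\epsilon_i,\qquad \sum_i|\epsilon_i|\le E. \tag{4.1}$$
The map $u\mapsto u+h(g(u)-\bar gu)$ is nondecreasing, and $\bar g\le g(\beta_1)$. Hence
$$u_i+h\tilde g_i\ge\beta_1+h(1-\beta_1)g(\beta_1)\ge\beta_1+E,$$
and $w^+\in N(\beta_1)$.

Let $\varphi(u)=\int_u^\infty g$. Both $\varphi$ and its derivative $-g$ are 1-Lipschitz on $[\beta_1,\infty)$. We claim that
$$\varphi(u_i+h\tilde g_i)\le\varphi(u_i)-hg_i\tilde g_i+h^2\tilde g_i^2/u_i. \tag{4.2}$$
For $u_i\le2$ this is Taylor's inequality. For $u_i>2$ we have $g_i=0$ and $u_i+h\tilde g_i\ge1$, so the left side is zero and the right side is nonnegative.

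Since $g_i\ne0$ only if $u_i<\beta_0$,
$$\sum_ig_i\tilde g_i\ge Q-\beta_0n\bar g^2\ge(1-\beta_0)Q.$$
Let $\Phi=\sum_i\varphi(u_i)+(1-\beta_0)\sqrt n\log\mu$. From (4.1) and (4.2),
$$\Phi^+-\Phi\le-(1-\beta_0)h(Q+1)+\frac{2h\kappa}{\beta_1}\le-(1-\beta_0)\kappa+\frac{2\kappa^2}{\beta_1}\le-\frac{(1-\beta_0)\kappa}2.$$
The sum $\sum\varphi(u_i)$ is nonnegative, and it is zero at $w^0$. Therefore $\sqrt n\log(\mu_k/\mu_0)\le-\kappa k/2$ for all $k$. ∎

Let $T_{\mathcal V}(n,\varepsilon)$ be the least $K$ with the following property: for every linear program with $n$ variables and every $w^0\in N(\beta_0)$, some sequence of at most $K$ $\mathcal V$-steps with iterates in $N(\beta)$ reaches $\mu\le\varepsilon\mu_0$. A function is *piecewise monotone* if each bounded interval of its domain splits into finitely many intervals on which it is monotone.

**Theorem 4.3.** *Let $0<\beta\le\beta_0<1$. Let $\mathcal V\supseteq\mathcal V_0$ be a finite-dimensional space of locally Lipschitz, piecewise monotone functions on $[\beta,\infty)$. The following hold for $\varepsilon\le1/2$ and large $n$, with $C$ depending only on $\mathcal V$, $\beta$ and $\beta_0$.*

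*(i) If some nonzero $g\in\mathcal V$ vanishes on $[\beta_0,\infty)$, then*
$$T_{\mathcal V}(n,\varepsilon)\le C\sqrt n\log(1/\varepsilon).$$

*(ii) Otherwise,*
$$n/C\le T_{\mathcal V}(n,\varepsilon)\le C\left(n+\sqrt n\log(1/\varepsilon)\right).$$
*In particular, $T_{\mathcal V}(n,\varepsilon)=\Theta(n)$ for $e^{-\sqrt n}\le\varepsilon\le1/2$.*

*Proof.* Part (ii) follows from Theorems 3.2 and 4.1.

For (i), let $\beta^*=\sup\{u:\ g(u)\ne0\}$. Then $\beta<\beta^*\le\beta_0$ and $g(\beta^*)=0$. Choose $\beta_1\in[\beta,\beta^*)$ so that $g$ is monotone on $[\beta_1,\beta^*]$. We have $g(\beta_1)\ne0$, since otherwise $g$ would vanish on $[\beta_1,\infty)$. A suitable constant multiple of $g$ now meets the requirements of Algorithm 2. The steps of that algorithm are $\mathcal V$-steps, and $N(\beta_1)\subseteq N(\beta)$. ∎

We note three consequences.

(a) If all members of $\mathcal V$ are real analytic on $(0,\infty)$, we are in case (ii). This covers the entropy directions of [7], which lie in ${\rm span}\{u,u\log u\}$, and Darvay's direction [4], which lies in ${\rm span}\{u,\sqrt u\}$. It covers the self-regular directions of [12] that combine two fixed powers of $u$. It also covers a simultaneous search over any finite set of these directions.

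(b) If $\beta=\beta_0$, every space in Theorem 4.3 is in case (ii). The iterates must be allowed a larger neighborhood than the starting points.

(c) The space ${\rm span}\{1,u,(\gamma-u)^+\}$, with $\gamma$ fixed, contains the directions of Ai and Zhang. It is in case (i) exactly when $\beta<\gamma\le\beta_0$.

## 5. Remarks

The lower bounds concern a constant reduction of the gap. We do not claim that they multiply with $\log(1/\varepsilon)$, and by Theorem 4.1 the bound $\Omega(n)$ of Theorem 3.1 does not. We also claim no lower bound in case (i) of Theorem 4.3.

Theorem 3.1 applies to the algorithm of [1], whatever parameters it computes. Theorem 3.3 applies to it as long as those parameters lie in $[0,1]$ and the first is less than 1. Some restriction on signs is necessary in Theorem 3.3, because the reversal of the first step is itself a $\mathcal V_0$-step, with $t<0$.

Our lower bounds do not cover higher-order correctors such as those of [6]. They also leave out neighborhoods that widen with $n$, which is why (a) does not conflict with the bounds of [12]. It remains open whether the order $n$ persists with separate primal and dual step lengths, or when the iterates are only required to be positive.
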